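# A Nearly Optimal D-Gap Method for Regular Nonmonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a lack of monotonicity costs in a variational inequality over a closed convex set. Let $r$ bound the initial residual and let $\mu\le\alpha\le L$. We assume that the Jacobian has norm at most $L$, symmetric part at least $-\alpha I$ and Lipschitz constant at most $\alpha^2/r$. We also assume that the problem and its transposed linearizations are Lipschitz stable with constant $1/\mu$ near the initial level set. For a suitable $\alpha$, this covers every box constrained problem with a uniform P-function whose Jacobian is bounded and Lipschitz continuous. We determine how far the D-gap function of an affine mapping can be from convex. From this we derive a Gauss-Newton-type method that reaches residual $\varepsilon r$ with $O(L\alpha\mu^{-2}\ln(3L/(\alpha\varepsilon)))$ function values, projections and products with the Jacobian or its transpose. Conversely, if $\alpha/\mu$ exceeds an absolute constant and the dimension is large, every deterministic method needs $\Omega(L\alpha\mu^{-2}/\ln^5(\alpha/\mu))$ such operations to reach residual $r/5$. This lower bound holds already for affine mappings, and also for square systems of equations.

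**Key words:** Variational inequality problem, D-gap function, convexity, Gauss-Newton method, oracle complexity

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem $\mathrm{VI}(S,F)$ asks for a point $x^*\in S$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in S.$$
From the regularized gap function [7]
$$f_\gamma(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\},$$
Peng [14] and Yamashita, Taji and Fukushima [19] formed the *D-gap function* $g_{\alpha\beta}:=f_\alpha-f_\beta$, where $0<\alpha<\beta$. It is differentiable and nonnegative, and its zeros are the solutions. Kanzow and Fukushima [8] showed that it does not need monotonicity. For a Lipschitz continuous uniform P-function on a box, its only stationary point is the solution, and it yields a global error bound. They proposed a Gauss-Newton-type method for minimizing it and asked when it is convex.

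Behind this lies the question of how much harder a well-posed problem becomes when monotonicity is lost. Let $L$ be a Lipschitz constant of $F$, and let $1/\mu$ bound the sensitivity of the solution to perturbations. For strongly monotone problems with modulus $\mu$, reducing the error by a constant factor takes about $L/\mu$ steps [18, 22]. The same number of matrix-vector products is needed for linear equations [4].

Beyond monotonicity, linear convergence of descent methods on gap functions is studied in [10, 23]. Extragradient and fixed point methods cover a small amount of nonmonotonicity [1, 5]. If $F+\rho I$ is monotone, the cohypomonotonicity parameter in those analyses is at most $\rho/\mu^2$, and they require its product with $L$ to be less than one.

We show that this product, however large, gives the cost of the problem. Let $K$ be a Lipschitz constant of the Jacobian and $r$ the initial residual. Put
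$$\alpha:=\max\{\mu,\rho,\sqrt{Kr}\},$$
and increase $L$ to $\alpha$ if necessary. For the problems satisfying Assumptions (A) and (B) of Section 2, the worst-case number of queries that a deterministic method needs in high dimension is
$$\frac L\mu\cdot\frac\alpha\mu \tag{1.1}$$
up to logarithmic factors, provided that $\alpha/\mu$ exceeds an absolute constant. The upper bound holds without this proviso. So the cost grows linearly in $\alpha$, from the monotone rate $L/\mu$ to its square.

The upper bound comes from the convexity question. If the first parameter of the D-gap function is $\alpha$ and the second is about $L^2/\alpha$, the D-gap function of a linearized problem fails to be convex by only $O(\alpha)$. It also satisfies a gradient inequality whose constant does not involve $L$. We then apply Nesterov's method to regularized Gauss-Newton models, a device used for other problem classes in [2, 6].

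Yue, Fang and Lin [21] proved that gradient descent is optimal for general functions with a gradient inequality. Their bound does not transfer to our setting, where a method may query $F$ and $S$ themselves. For nondegenerate systems of equations, $O(Kr/\mu^2)$ linearizations suffice to reach the region of fast convergence [16], and Yudin and Gasnikov [20] proved a matching bound for methods of Gauss-Newton type. We count single Jacobian-vector products and projections, and we allow all deterministic methods. Our lower bound uses the resisting oracle of [11], in the chain form of [3], and inserts linear chains between nonlinear links as in [9]. The new ingredient is a chain whose Jacobian is uniformly nonsingular everywhere.

Section 2 states the assumptions. Sections 3 and 4 treat convexity and the gradient inequality. The method is analyzed in Section 5. The chain is built in Section 6, and the lower bounds follow in Section 7. Section 8 lists what remains open.

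As in [8], $\nabla F(x)$ is the transposed Jacobian. Norms are Euclidean unless marked otherwise. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Mathematical Background

Let $N_S(y)$ be the normal cone of $S$ at $y$. We call $(y,v)$ a *normal pair* if $y\in S$ and $v\in N_S(y)$. The *residual* is
$$\operatorname{res}(y):=\min\{\|F(y)+v\|\mid v\in N_S(y)\},$$
with $\operatorname{res}(y)=\infty$ for $y\notin S$. We fix a starting point $x^0$ and numbers $r>0$ and $0<\mu\le\alpha\le L$.

**Assumption (A):** We have $\operatorname{res}(x^0)\le r$, and for all $x,x',d\in\mathbb R^n$,
$$\|\nabla F(x)\|\le L,\qquad d^T\nabla F(x)d\ge-\alpha\|d\|^2,\qquad\|\nabla F(x)-\nabla F(x')\|\le\frac{\alpha^2}r\|x-x'\|.$$

Stability is needed only near a level set of the residual. Let $\Gamma$ be the set of normal pairs $(y,v)$ for which some normal pair $(\bar y,\bar v)$ satisfies
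$$\|F(\bar y)+\bar v\|\le30r,\qquad\|y-\bar y\|\le\frac{30r}\alpha,\qquad\|v-\bar v\|\le\frac{30Lr}\alpha.$$

**Assumption (B):** For all $(y,v),(y',v')\in\Gamma$ and all $x\in\mathbb R^n$,
$$\|F(y)-F(y')+v-v'\|\ge\mu\|y-y'\|,\tag{2.1}$$
$$\|\nabla F(x)(y-y')+v-v'\|\ge\mu\|y-y'\|.\tag{2.2}$$

Inequality (2.1) is the Lipschitz estimate in Robinson's strong regularity [17]. Inequality (2.2) is the same estimate for the transposed linearizations.

We use two classical results, Hadamard's theorem [13, 5.3.10] and the rate of Nesterov's method [12, Section 2.2].

**Proposition 2.1** *If $G:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\|\nabla G(x)^{-1}\|\le\gamma$ for all $x$, then $G$ is a bijection whose inverse has Lipschitz constant $\gamma$.*

**Proposition 2.2** *Let $\varphi$ be strongly convex with modulus $\theta^2\ell$, where $0<\theta\le1$, and let $\nabla\varphi$ have Lipschitz constant $\ell$. Put $z^0=u^0$ and*
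$$u^{j+1}=z^j-\frac1\ell\nabla\varphi(z^j),\qquad z^{j+1}=u^{j+1}+\frac{1-\theta}{1+\theta}(u^{j+1}-u^j).\tag{2.3}$$
*Then $\varphi(u^j)-\min\varphi\le2(1-\theta)^j(\varphi(u^0)-\min\varphi)$.*

The usual global hypotheses imply (B).

**Proposition 2.3** *Inequalities (2.1) and (2.2) hold for all normal pairs in each of the following cases:*

*(a) $F$ is strongly monotone with modulus $\mu$;*

*(b) $S=\mathbb R^n$ and $\|\nabla F(x)^{-1}\|\le1/\mu$ for all $x$;*

*(c) $S$ is a box and $F$ is a uniform P-function with modulus $\mu$, that is, $\max_i(x_i-x_i')(F_i(x)-F_i(x'))\ge\mu\|x-x'\|^2$ for all $x,x'$.*

**Proof.** Case (a) follows from the monotonicity of $N_S$, and (b) from Proposition 2.1. In case (c), put $d=y-y'$ and $w=v-v'$. Then $d_iw_i\ge0$ for every $i$, which gives (2.1).

The Jacobian satisfies $\max_iz_i(\nabla F(x)^Tz)_i\ge\mu\|z\|^2$ for all $z$. Hence, for every nonnegative diagonal matrix $D$, the singular values of $\nabla F(x)^T+D$ are at least $\mu$. The same is then true of $\nabla F(x)+D$. If $d$ has no zero entry, then $w=Dd$ for such a matrix, and (2.2) follows. Otherwise we perturb the zero entries of $d$, keeping $d_iw_i\ge0$, and pass to the limit. □

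A *query* consists of two vectors $x,w\in\mathbb R^n$. Its answer is
$$F(x),\qquad\nabla F(x)w,\qquad\nabla F(x)^Tw,\qquad\operatorname{Proj}_S(x).$$
A *deterministic method* knows $n,x^0,r,\mu,\alpha,L$. Its queries and its output are arbitrary functions of these data and the previous answers.

## 3. Convexity

Peng [15] gave a sufficient condition for the convexity of the implicit Lagrangian, which is a D-gap function on the orthant. The next theorem bounds the curvature for all affine mappings and all sets. Its last part is an exact answer, for affine mappings, to the question in [8].

**Theorem 3.1** *Let $F(x)=Mx+q$ and $0<\alpha<\beta$, and put*
$$A_-:=M+M^T-\alpha I-\frac1\beta M^TM,\qquad A_+:=\frac1\alpha M^TM+\beta I-M-M^T.$$
*Then $g_{\alpha\beta}(x)-\frac12x^TA_-x$ and $\frac12x^TA_+x-g_{\alpha\beta}(x)$ are convex. If $S$ is a box with a vertex and an interior point, then $g_{\alpha\beta}$ is convex for every $q$ if and only if $A_-$ is positive semidefinite.*

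**Proof.** The function $f_\gamma(x)-\frac12x^T(M+M^T-\gamma I)x$ is a supremum of affine functions, so it is convex. The function
$$\frac1{2\gamma}\|F(x)\|^2-f_\gamma(x)=\frac\gamma2\operatorname{dist}\Big(x-\frac1\gamma F(x),S\Big)^2$$
is also convex. Adding the first for $\gamma=\alpha$ to the second for $\gamma=\beta$ proves the claim about $A_-$. Exchanging $\alpha$ and $\beta$ proves the claim about $A_+$.

For the last part, choose $z$ in the interior of $S$, and choose $z'$ such that a neighborhood of $z'$ projects onto a vertex. The equations $x-p/\beta=z$ and $x-p/\alpha=z'$ have a solution $(x,p)$. For $q:=p-Mx$, the function $g_{\alpha\beta}$ is quadratic near $x$ with Hessian $A_-$. □

From now on, $\alpha$ is the constant in Assumption (A), and
$$\beta:=\alpha+L^2/\alpha.\tag{3.1}$$
If $M=\nabla F(x)^T$ for some $x$, then (A) gives
$$A_-\succeq-4\alpha I,\qquad A_+\preceq\frac{5L^2}\alpha I.\tag{3.2}$$

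## 4. Gradient Inequality

This section makes the stationary point theorem [8, Theorem 3.1] quantitative. Since we shall linearize $F$, we allow an arbitrary vector $p$ in place of $F(x)$. We write $f_\gamma(x,p)$ and $g(x,p)$ for the resulting functions, so that $g_{\alpha\beta}(x)=g(x,F(x))$. For $\gamma=\alpha,\beta$, define
$$y_\gamma:=\operatorname{Proj}_S(x-p/\gamma),\qquad v_\gamma:=\gamma(x-y_\gamma)-p,\qquad d:=y_\beta-y_\alpha,\qquad s:=x-y_\beta.$$
Each $(y_\gamma,v_\gamma)$ is a normal pair. For $p=F(x)$, the gradient formula [8, (2.3)] reads
$$\nabla g_{\alpha\beta}(x)=\nabla F(x)d+v_\beta-v_\alpha.\tag{4.1}$$

**Lemma 4.1** *For all $x$ and $p$,*
$$0\le g(x,p)-\frac\alpha2\|d\|^2-\frac{L^2}{2\alpha}\|s\|^2\le(v_\beta-v_\alpha)^Td.$$

**Proof.** We have $g(x,p)=p^Td-\frac\alpha2\|d+s\|^2+\frac\beta2\|s\|^2$ and $p=\alpha(d+s)-v_\alpha$. Hence
$$g(x,p)=\frac\alpha2\|d\|^2+\frac{\beta-\alpha}2\|s\|^2-v_\alpha^Td.$$
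Now use (3.1) and $v_\alpha^Td\le0\le v_\beta^Td$. □

**Lemma 4.2** *Suppose that (A) holds and that*
$$g(x,p)\le\frac{r^2}{2\alpha},\qquad\|p-F(x)\|\le r.\tag{4.2}$$
*Then $\|d\|\le r/\alpha$, $\|s\|\le r/L$, and both pairs $(y_\gamma,v_\gamma)$ belong to $\Gamma$.*

**Proof.** The bounds on $d$ and $s$ follow from Lemma 4.1. The mapping $y\mapsto F(y)+2\alpha(y-x)$ is strongly monotone, so its variational inequality over $S$ has a solution $\bar y$. Put $u:=x-\bar y$ and $\bar v:=2\alpha u-F(\bar y)\in N_S(\bar y)$. By (A), the vector $z:=p+\bar v$ satisfies
$$z^Tu\ge\alpha\|u\|^2-r\|u\|,\qquad\|z\|\le r+3L\|u\|.$$
We insert $\bar y$ into the maximum defining $f_\alpha(x,p)$. Since $\bar v^T(u-s)=\bar v^T(y_\beta-\bar y)\le0$, we get
$$\frac{r^2}{2\alpha}\ge p^T(u-s)-\frac\alpha2\|u\|^2\ge z^T(u-s)-\frac\alpha2\|u\|^2\ge\frac\alpha2\|u\|^2-4r\|u\|-\frac{r^2}L.$$
Thus $\|u\|\le9r/\alpha$. It follows that $\|F(\bar y)+\bar v\|\le18r$ and $\|y_\gamma-\bar y\|\le11r/\alpha$. Finally, $v_\gamma-\bar v=\gamma(x-y_\gamma)-z$, where $\gamma\|x-y_\gamma\|\le2Lr/\alpha$ and $\|z\|\le28Lr/\alpha$. □

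**Theorem 4.1** *Suppose that (A), (B) and (4.2) hold. Then, for every $x'\in\mathbb R^n$,*
$$g(x,p)\le\frac{7\alpha}{\mu^2}\,\|\nabla F(x')d+v_\beta-v_\alpha\|^2.$$

**Proof.** Let $\omega$ be the norm on the right. Lemma 4.2 and (2.2) give $\|d\|\le\omega/\mu$. By (A),
$$(v_\beta-v_\alpha)^Td\le\omega\|d\|+\alpha\|d\|^2\le\frac{2\alpha\omega^2}{\mu^2}.$$
Moreover,
$$\frac{L^2}\alpha\|s\|=\|v_\beta-v_\alpha+\alpha d\|\le\omega+2L\|d\|\le\frac{3L\omega}\mu.$$
Lemma 4.1 now gives $g(x,p)\le(\frac12+\frac92+2)\alpha\omega^2/\mu^2$. □

## 5. Accelerated Gauss-Newton-Type Method

At an iterate $x^k$, define the linearization, its D-gap function and a regularized model by
$$F^k(x):=F(x^k)+\nabla F(x^k)^T(x-x^k),\qquad g^k(x):=g(x,F^k(x)),$$
$$\varphi_k(x):=g^k(x)+4\alpha\|x-x^k\|^2.$$

**Algorithm 5.1** *(Accelerated Gauss-Newton-type algorithm)*

(S.0) *Choose $\varepsilon\in(0,1)$, define $\beta$ by (3.1), and set $k:=0$.*

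(S.1) *If $k\ge908(\alpha/\mu)^2\ln(3L/(\alpha\varepsilon))$, return $y^k:=\operatorname{Proj}_S(x^k-F(x^k)/\beta)$.*

(S.2) *Starting from $u^0:=x^k$, apply $J:=\lceil3L/\alpha\rceil$ steps of (2.3) to $\varphi_k$, with $\ell:=16L^2/\alpha$ and $\theta:=\alpha/(2L)$.*

(S.3) *Set $x^{k+1}:=u^J$ and $k:=k+1$, and return to (S.1).*

By (4.1), applied to $F^k$, one gradient of $\varphi_k$ takes two products and two projections, hence four queries. The next lemma shows that the model majorizes the D-gap function wherever it is used.

**Lemma 5.1** *If (A) holds and $\varphi_k(x)\le r^2/(2\alpha)$, then (4.2) holds with $p=F^k(x)$, and $g_{\alpha\beta}(x)\le\varphi_k(x)$.*

**Proof.** Since $g^k\ge0$, we have $\|x-x^k\|^2\le r^2/(8\alpha^2)$. Thus $e:=F(x)-p$ satisfies
$$\|e\|\le\frac{\alpha^2}{2r}\|x-x^k\|^2\le\frac r{16},$$
and (4.2) follows. The function $f_\gamma(x,\cdot)$ is convex, and its gradient $x-y_\gamma$ has Lipschitz constant $1/\gamma$. Therefore
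$$g(x,p+e)-g(x,p)\le d^Te+\frac{\|e\|^2}{2\alpha}\le\frac{2r}\alpha\|e\|\le\alpha\|x-x^k\|^2.\qquad\square$$

**Theorem 5.1** *Under (A) and (B), $\mathrm{VI}(S,F)$ has a unique solution $x^*$. Algorithm 5.1 returns a point $y$ with $\operatorname{res}(y)\le\varepsilon r$ and $\|y-x^*\|\le\varepsilon r/\mu$ after at most*
$$C\,\frac{L\alpha}{\mu^2}\ln\frac{3L}{\alpha\varepsilon}$$
*queries.*

**Proof.** Since $x^0\in S$, we have $f_\beta(x^0)\ge0$. Since $F(x^0)^T(x^0-y)\le r\|x^0-y\|$ for $y\in S$, we have $f_\alpha(x^0)\le r^2/(2\alpha)$. So we may assume inductively that $g_{\alpha\beta}(x^k)=\varphi_k(x^k)\le r^2/(2\alpha)$.

By Theorem 3.1 and (3.2), $\varphi_k$ is strongly convex with modulus $4\alpha=\theta^2\ell$, and $\nabla\varphi_k$ has Lipschitz constant $\ell$. Let $\hat x$ be its minimizer, and put $\delta:=\|\hat x-x^k\|$. Then
$$\Delta:=\varphi_k(x^k)-\varphi_k(\hat x)\ge2\alpha\delta^2,\qquad\|\nabla g^k(\hat x)\|=8\alpha\delta.$$
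By Lemma 5.1, we can apply Theorem 4.1 to $(\hat x,F^k(\hat x))$ with $x'=x^k$. This yields $g^k(\hat x)\le448\alpha^3\delta^2/\mu^2$, and hence
$$g_{\alpha\beta}(x^k)=\Delta+g^k(\hat x)+4\alpha\delta^2\le227\frac{\alpha^2}{\mu^2}\Delta.$$
Since $2(1-\theta)^J\le2\exp(-3/2)<1/2$, Proposition 2.2 gives $\varphi_k(x^{k+1})\le\varphi_k(x^k)-\Delta/2$. Using Lemma 5.1 again, we obtain
$$g_{\alpha\beta}(x^{k+1})\le\Big(1-\frac{\mu^2}{454\alpha^2}\Big)g_{\alpha\beta}(x^k),$$
which completes the induction.

Lemma 4.1 at $(x^k,F(x^k))$ now gives
$$\operatorname{res}(y^k)\le(\beta+L)\|x^k-y^k\|\le\frac{3L}\alpha\sqrt{2\alpha g_{\alpha\beta}(x^k)}\le\frac{3Lr}\alpha\exp\Big(-\frac{k\mu^2}{908\alpha^2}\Big).$$
This proves the bounds on the residual and on the number of queries.

Every normal pair with $\|F(y)+v\|\le30r$ lies in $\Gamma$. So, if the iteration is continued indefinitely, (2.1) shows that $\{y^k\}$ is a Cauchy sequence. Its limit is a solution. Uniqueness and the distance estimate also follow from (2.1). □

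By Proposition 2.3, the theorem applies to every box constrained affine problem with a P-matrix $M$. There $\alpha$ is the larger of $\mu$ and $-\lambda_{\min}((M+M^T)/2)$.

If $S=\mathbb R^n$ and $\|\nabla F(x)^{-1}\|\le1/\mu$ for all $x$, the middle inequality in (A) is not needed. It was used only for (3.2), for membership in $\Gamma$, and to bound $(v_\beta-v_\alpha)^Td$. In this case $g^k=\frac12(\frac1\alpha-\frac1\beta)\|F^k\|^2$ has its Hessian between $0$ and $(L^2/\alpha)I$, inequality (2.2) is global, and $v_\alpha=v_\beta=0$.

## 6. A Uniformly Nonsingular Chain

Fix an integer $H\ge1$ and put $N:=2^H$. We construct a smooth mapping $\Phi(a,t)\in\mathbb R^N$ of two vectors $a,t\in\mathbb R^N$. Its variables come into play one after another, although its Jacobian with respect to $a$ is nonsingular everywhere.

Fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Put
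$$Z(u):=\int_0^u\zeta,\qquad\chi(w):=w-Z(w)+Z(-w),\qquad W:=4H\max\zeta'.$$
Then $Z(u)\ge u-2$, $|\chi|\le2$, $0\le\chi'\le1$, and $\chi(w)=w$ for $|w|\le1$. The building block is the planar mapping $(P,Q)$ given by
$$P(u,w):=u+w-Z(u-2W)-\chi(w)\big(1-\zeta(u/W)\big),$$
$$Q(u,w):=w-\sqrt H\,Z(u-2W).$$

**Lemma 6.1** *(a) If $u\le W$ and $|w|\le1$, then $P=u$ and $Q=w$.*

*(b) $P\le w+2W+4$ everywhere.*

*(c) $0\le P_u\le1+1/(2H)$ and $0\le P_w\le1$. The second derivatives of $P$ are bounded by $C$. The first and second derivatives of $Q$ are bounded by $C\sqrt H$.*

*(d) The Jacobian of $(P,Q)$ is nonsingular. The columns of its inverse have norms at most $1+1/H$ and $3$, respectively.*

**Proof.** Parts (a) and (b) and the bounds involving $C$ follow directly from the definitions. For $u\le2W$, we have $Q_u=0$, $Q_w=1$, $|P_u-1|\le1/(2H)$ and $0\le P_w\le1$. The columns of the inverse are $(1/P_u,0)$ and $(-P_w/P_u,1)$.

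For $u\ge2W$, put $z:=\zeta(u-2W)$. The Jacobian has rows $(1-z,1)$ and $(-\sqrt Hz,1)$, and determinant $\delta=1-z+\sqrt Hz\ge1$. The first column of the inverse is $(1,\sqrt Hz)/\delta$, a convex combination of $(1,0)$ and $(H^{-1/2},1)$. The second is $(-1,1-z)/\delta$. □

Repeated halving of $\{1,\dots,N\}$ produces dyadic intervals. An interval of *level* $i$ has $2^i$ elements. Put
$$\tau_I:=\sum_{j\in I}t_j,\qquad\omega_i:=i2^i(2W+4).$$
We define functions $c_I(a,t)$ recursively, starting from $c_{\{j\}}:=a_j$. If $I$ has level $i\ge1$, left half $I'$ and right half $I''$, put
$$u_I:=2^{-i}(c_{I'}-\tau_{I'}-\omega_{i-1}),\qquad w_I:=2^{-i}c_{I''},$$
$$c_I:=\tau_{I'}+\omega_{i-1}+2^iP(u_I,w_I),\qquad\Phi_{\min I''}:=2^iQ(u_I,w_I).$$
Every index $j\ge2$ equals $\min I''$ for exactly one $I$. We complete the definition by $\Phi_1:=c_{\{1,\dots,N\}}$.

**Lemma 6.2** *The first and second derivatives of $\Phi$ have norms at most $C\sqrt{HN}$ and $CH^2$, respectively. If $\dot\Phi$ is the derivative at any point in a direction $(\dot a,\dot t)$, then*
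$$\|\dot a\|\le C\big(\sqrt H\,\|\dot\Phi\|+\sqrt N\,\|\dot t\|\big).\tag{6.1}$$

**Proof.** Dots denote derivatives along the line with direction $z=(\dot a,\dot t)$. Let $z_I$ be the part of $z$ with indices in $I$. We have
$$\dot c_I=P_u\dot c_{I'}+(1-P_u)\dot\tau_{I'}+P_w\dot c_{I''}.$$
Since $|P_u|+|1-P_u|\le1+1/H$, induction gives
$$|\dot c_I|\le(1+1/H)^i\|z_I\|_1\le C2^{i/2}\|z_I\|.$$
Thus $|\dot\Phi_{\min I''}|\le C\sqrt H\,2^{i/2}\|z_I\|$. The intervals of one level are disjoint, so summing the squares gives the first bound.

Differentiating once more, we obtain
$$|\ddot c_I|\le(1+1/H)(|\ddot c_{I'}|+|\ddot c_{I''}|)+C\|z_I\|^2.$$
Hence $|\ddot c_I|\le CH\|z_I\|^2$ and $|\ddot\Phi_{\min I''}|\le CH^{3/2}\|z_I\|^2$. Summing the squares over the $H$ levels gives $\|\ddot\Phi\|\le CH^2\|z\|^2$. The second bound follows by polarization.

For (6.1), note that the Jacobian of $(P,Q)$ maps $(\dot c_{I'}-\dot\tau_{I'},\dot c_{I''})$ to $(\dot c_I-\dot\tau_{I'},\dot\Phi_{\min I''})$. Let $c^i$, $\tau^i$ and $\Phi^i$ be the vectors of the quantities defined at level $i$. By Lemma 6.1 (d),
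$$\|\dot c^{i-1}\|\le(1+1/H)\|\dot c^i\|+3\|\dot\Phi^i\|+3\|\dot\tau^{i-1}\|.$$
Here $\dot c^0=\dot a$, $\dot c^H=\dot\Phi_1$, $\|\dot\tau^i\|\le2^{i/2}\|\dot t\|$ and $\sum_i\|\dot\Phi^i\|\le\sqrt H\|\dot\Phi\|$. Iterating the inequality proves (6.1). □

**Lemma 6.3** *(a) $\Phi(0,0)=0$.*

*(b) If $t_N=a_N$, then $\Phi_1(a,t)\le\sqrt N\|t\|+\omega_H$.*

*(c) Let $0\le k<N$. Consider a point with $t_j=a_j$ for $j>k$ and $a_j=0$ for $j>k+1$. Near this point, $\Phi_j=a_j$ for $j>k+1$, and $\Phi_1,\dots,\Phi_{k+1}$ depend only on $a_1,\dots,a_{k+1}$ and $t_1,\dots,t_k$.*

**Proof.** Part (a) follows from Lemma 6.1 (a). By Lemma 6.1 (b),
$$c_I\le\tau_{I'}+\omega_{i-1}+c_{I''}+2^i(2W+4).$$
Since $\omega_i=2\omega_{i-1}+2^i(2W+4)$, induction shows that
$$c_I\le\tau_I+\omega_i\quad\text{whenever }t_{\max I}=a_{\max I}.\tag{6.2}$$
This gives (b).

For (c), call $I$ *idle* if $\max I'>k$. For an idle interval, (6.2) gives $u_I\le0$ at the given point. All subintervals of $I''$ of positive level are idle as well. By induction on the level, $c_{I''}=a_{\min I''}$ near the point, so $w_I=0$ at the point. Lemma 6.1 (a) then gives $c_I=c_{I'}$ and $\Phi_{\min I''}=a_{\min I''}$ in a neighborhood.

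If $I$ is not idle, then $\tau_{I'}$ involves only $t_1,\dots,t_k$, and both halves begin at an index at most $k+1$. A second induction shows that $c_I$ depends only on the stated variables whenever $\min I\le k+1$. The same then holds for $\Phi_1,\dots,\Phi_{k+1}$. □

## 7. Lower Complexity Bounds

Call a problem with $x^0=0$ *$T$-hard* if there are subspaces $V_0\subseteq\dots\subseteq V_T$ with two properties. Queries from $V_i$ have their answers in $V_{i+1}$ for $i<T$, and $\operatorname{res}>r/5$ on $V_T$. The first lemma is the resisting oracle argument of [11].

**Lemma 7.1** *Suppose that a $T$-hard problem in $\mathbb R^{n_0}$ satisfies (A) and (B), and let $n\ge n_0+2T+1$. For every deterministic method with at most $T$ queries, there is a linear isometry $U:\mathbb R^{n_0}\to\mathbb R^n$ such that the output has residual greater than $r/5$ on the problem*
$$\tilde S=\{x\mid U^Tx\in S\},\qquad\tilde F(x)=UF(U^Tx)+\mu(I-UU^T)x.$$
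*This problem satisfies (A) and (B).*

**Proof.** The new problem is an orthogonal product of the old one and the equation $\mu x=0$, so it inherits (A) and (B).

Suppose that $U$ has been fixed on $V_i$ after $i$ queries. When the next query arrives, we require $U(V_i^\perp)$ to be orthogonal to its two vectors. Their images under $U^T$ are then determined and lie in $V_i$. We extend $U$ to $V_{i+1}$, respecting all requirements made so far. This determines the answer. We treat the output $y$ in the same way, so that $U^Ty\in V_T$. At most $2T+1$ vectors have to be avoided, so $\mathbb R^n$ has room for all extensions. □

We now slow down each link of $\Phi$ by a linear chain of length $m\ge1$. Let $x$ consist of $N$ blocks $(x_{j,0},\dots,x_{j,m+1})$, and let $\xi$ consist of $N$ blocks $(\xi_{j,1},\dots,\xi_{j,m+1})$. Write $a_j:=x_{j,0}$ and $b_j:=x_{j,m+1}$, and define $E$ by $E^Tx=a$. With $e=(e_0,\dots,e_{m+1}):=(1,m^{-1/2},\dots,m^{-1/2},1)$, put
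$$(Dx)_{j,i}:=\sqrt m\Big(\frac{x_{j,i}}{e_i}-\frac{x_{j,i-1}}{e_{i-1}}\Big),\qquad i=1,\dots,m+1.$$
We have $\|e\|^2=3$, and telescoping gives $|x_{j,i}/e_i-a_j|\le\sqrt2\|(Dx)_j\|$. Hence
$$\|D\|\le2m,\qquad\|a-b\|\le\sqrt2\|Dx\|,\qquad\|x\|\le\sqrt3\|a\|+\sqrt6\|Dx\|.\tag{7.1}$$
The same estimate shows that each block of $D$ has kernel $\mathbb Re$, full row rank and singular values at least $1/\sqrt6$. For $\lambda\in\mathbb R^N$, the inner product of $e$ with block $j$ of $E\lambda+D^T\xi$ is $\lambda_j$. Therefore
$$\|\lambda\|\le\sqrt3\|E\lambda+D^T\xi\|,\qquad\|\xi\|\le7\|E\lambda+D^T\xi\|.\tag{7.2}$$

Put
$$r:=2\omega_H,\qquad G(x):=\Phi(a,a-b)-(r,0,\dots,0)^T,\qquad\Lambda:=C_1H^2\sqrt N.$$
Since $r\le CH^2N$, Lemma 6.2 lets us choose an absolute constant $C_1\ge1$ such that $\|\nabla G\|\le\Lambda$ and $\nabla G$ has Lipschitz constant $\Lambda^2/r$. By (6.1) and (7.1), the square Jacobian of $x\mapsto(G(x),\Lambda Dx)$ has an inverse of norm at most $C\sqrt H$. Proposition 2.1 then gives
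$$\|x-x'\|\le C\sqrt H\big(\|G(x)-G(x')\|+\Lambda\|D(x-x')\|\big).\tag{7.3}$$
Lemma 6.3 gives $\|G(0)\|=r$ and
$$\|G(x)\|+\sqrt2\Lambda\|Dx\|\ge r/2\quad\text{if }b_N=0.\tag{7.4}$$

Give $x_{j,i}$ the *rank* $2(j-1)(m+1)+2i$, and give $\xi_{j,i}$ a rank one less. Give $\lambda_j$ and $G_j$ the rank of $a_j$. Then $b_j$ and $a_{j+1}$ have the same rank. Let $V_i$ consist of the vectors whose coordinates of rank greater than $i$ vanish, and put
$$T:=2N(m+1)-1.$$
Then $b_N=0$ on $V_T$. The matrices $E$ and $E^T$ preserve ranks, and $D$ and $D^T$ raise them by at most one. Lemma 6.3 (c), with $k=\lfloor i/(2m+2)\rfloor$, shows that for $i\le T$,
$$x,x',\lambda\in V_i\quad\Longrightarrow\quad G(x),\ \nabla G(x)^Tx',\ \nabla G(x)\lambda\in V_i.\tag{7.5}$$

In the next two lemmas, $C_2$ is a sufficiently large absolute constant, and
$$\mu=\frac1{C_2\sqrt H},\qquad\alpha\ge406\Lambda,\qquad L\ge m\alpha.\tag{7.6}$$

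**Lemma 7.2** *There is a $T$-hard problem satisfying (A) and (B) in which $S$ is the whole space.*

**Proof.** Take
$$F(x,\xi):=\big(EG(x)+\Lambda D^T\xi,\ -\Lambda Dx\big).$$
The terms containing $D$ form a skew-symmetric linear map of norm at most $2m\Lambda$, so (A) holds. By (7.2) and the bound preceding (7.3), the inverse Jacobian has norm at most $C\sqrt H$ everywhere. Thus (B) follows from Proposition 2.3. The condition on queries follows from (7.5). On $V_T$, (7.2) and (7.4) give $\sqrt5\|F\|\ge r/2$, so $\|F\|>r/5$. □

In the second example, we move the nonlinearity from the mapping to the set.

**Lemma 7.3** *There is a $T$-hard problem satisfying (A) and (B) in which $F$ is affine.*

**Proof.** Write $w=(x,\xi,\lambda)$ and put $\eta:=100r/\Lambda$.

*Step 1. A convex function.* Let $\hat G(x,\sigma):=\sigma G(x/\sigma)$ for $\sigma>0$. This mapping is composed of linear maps and the homogenizations $\sigma P(u/\sigma,w/\sigma)$ and $\sigma Q(u/\sigma,w/\sigma)$. Their first and second derivatives are bounded at $\sigma=1$, because $\zeta'$ and $\chi'$ have compact support and $\zeta$, $\chi$ and $Z(u)-uZ'(u)$ are bounded. By homogeneity, the first derivatives of $\hat G$ are bounded and the second are $O(1/\sigma)$.

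Define
$$\sigma(\lambda):=1+Z(\|\lambda\|/\eta-1),\qquad h(x,\lambda):=\lambda^T\hat G(x,\sigma(\lambda)).$$
Then $\sigma=1$ for $\|\lambda\|\le2\eta$, and $\|\lambda\|\le3\eta\sigma$ everywhere. Both $\nabla\sigma$ and $\|\lambda\|\nabla^2\sigma$ are bounded. It follows that $\nabla^2h$ is bounded, with
$$\nabla_xh=\nabla G(x/\sigma)\lambda,\qquad\|\nabla_{xx}^2h\|\le300\Lambda.$$
For $\|\lambda\|\le2\eta$, we also have $\|\nabla^2h\|\le201\Lambda$. Put
$$f(w):=h(x,\lambda)+B\max\{0,\|\lambda\|-\eta\}^2+200\Lambda\|w\|^2.$$
The middle term is convex, and its Hessian in $\lambda$ is at least $BI$ where $\|\lambda\|\ge2\eta$. By a Schur complement argument, $f$ is convex if $B$ is large. Its gradient is Lipschitz continuous and, by (7.5), maps $V_i$ into itself for $i\le T$.

*Step 2. Stability.* Define
$$Mw:=(4\Lambda E\lambda+\Lambda D^T\xi,\ -\Lambda Dx,\ 0)-400\Lambda w,$$
$$\Psi(w):=Mw+\nabla f(w),\qquad\Psi^*(w):=M^Tw+\nabla f(w).$$
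By (7.6), $\|M\|\le L$ and $w^TMw\ge-\alpha\|w\|^2$. The first block of $\Psi$ is $4\Lambda E\lambda+\Lambda D^T\xi+\nabla_xh$. So (7.2) gives $4\Lambda\|\lambda\|\le\sqrt3(\|\Psi(w)\|+\Lambda\|\lambda\|)$, and hence
$$\Lambda\|\lambda\|\le\|\Psi(w)\|\quad\text{for all }w.\tag{7.7}$$
The last block of $\Psi$ differs from $G(x)$ by at most a constant times $\|\lambda\|$. With (7.3) and (7.2), this yields a constant $B'$ such that
$$\|w\|\le B'(1+\|\Psi(w)\|)\quad\text{for all }w.\tag{7.8}$$

For $\|\lambda\|\le\eta$, we have
$$\Psi=\big(4\Lambda E\lambda+\Lambda D^T\xi+\nabla G(x)\lambda,\ -\Lambda Dx,\ G(x)\big),$$
$$\Psi^*=\big(\nabla G(x)\lambda-\Lambda D^T\xi,\ \Lambda Dx,\ G(x)+4\Lambda a\big).$$
Let $\Delta$ denote differences between two such points. We claim that
$$\|\Delta w\|\le C\sqrt H\min\{\|\Delta\Psi\|,\|\Delta\Psi^*\|\}.\tag{7.9}$$
Note first that $\Delta(\nabla G(x)\lambda)$ differs from $\nabla G(x)\Delta\lambda$ by at most $100\Lambda\|\Delta x\|$.

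For $\Psi$, the last two blocks and (7.3) give $\|\Delta x\|\le C\sqrt H\|\Delta\Psi\|$. As in (7.7), the first block and (7.2) then give
$$\Lambda(\|\Delta\lambda\|+\|\Delta\xi\|)\le C(\|\Delta\Psi\|+\Lambda\|\Delta x\|).$$

For $\Psi^*$, the last block gives $4\Lambda\|\Delta a\|\le\|\Delta\Psi^*\|+\Lambda\|\Delta x\|$. Together with (7.1) and the middle block, this implies $\Lambda\|\Delta x\|\le C\|\Delta\Psi^*\|$. The first block therefore gives
$$\|\nabla G(x)\Delta\lambda-\Lambda D^T\Delta\xi\|\le C\|\Delta\Psi^*\|.$$
The matrix $(\nabla G(x),\Lambda D^T)$ is the transpose of the Jacobian considered before (7.3), so its inverse has norm at most $C\sqrt H$. This proves (7.9).

*Step 3. The set.* For a large number $\Theta$, put
$$S:=\{(w,s)\mid f(w)\le\Theta s\},\qquad F(w,s):=(Mw,\Theta).$$
Normal vectors have the form $v=\nu(\nabla f(w),-\Theta)$ with $\nu\ge0$, and $\nu=0$ at interior points. For $y=(w,s)$, we obtain
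$$F(y)+v=\big(\Psi(w)+(\nu-1)\nabla f(w),\ \Theta(1-\nu)\big).\tag{7.10}$$
Taking $y=0$ and $\nu=1$ gives $\operatorname{res}(0)\le r$, so (A) holds.

Consider the normal pairs with $\|F(y)+v\|\le90Lr/\alpha$. They include all of $\Gamma$. As $\Theta\to\infty$, they satisfy $\nu=1+O(1/\Theta)$, and hence $s=f(w)/\Theta$. By (7.8) and the linear growth of $\nabla f$, their components $w$ lie in a bounded set independent of $\Theta$. So $\|(\nu-1)\nabla f(w)\|\le r/100$ for large $\Theta$.

By (7.7) and the definition of $\Gamma$, every pair in $\Gamma$ has $\|\lambda\|\le31r/\Lambda+30r/\alpha\le\eta$. For two such pairs,
$$|\Delta s|+\|\Delta((\nu-1)\nabla f)\|=O(1/\Theta)\,(\|\Delta w\|+\Theta|\Delta\nu|).$$
For large $\Theta$, (7.9) and (7.10) therefore give (2.1). The same argument with $\Psi^*$ gives (2.2).

Finally, give $s$ the rank $0$. At points of $S\cap V_i$, the gradient of the constraint lies in $V_i$. Hence the projection of a point of $V_i$ onto $S\cap V_i$ satisfies the optimality conditions for the projection onto $S$. Since $M$ and $M^T$ raise ranks by at most one, queries from $V_i$ have their answers in $V_{i+1}$.

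Suppose that $y\in V_T$ has $\operatorname{res}(y)\le r/5$. Then $\|\Psi(w)\|\le0.21r$, and so $\|\lambda\|\le\eta$ by (7.7). But now (7.4) gives $\sqrt3\|\Psi(w)\|\ge r/2$, a contradiction. □

We can now prove the counterpart of Theorem 5.1.

**Theorem 7.1** *There is an absolute constant $C_0$ with the following property. Let $r>0$ and $0<C_0\mu\le\alpha\le L$, and let $n$ be sufficiently large. Then every deterministic method that makes at most*
$$\frac{L\alpha}{C_0\,\mu^2\ln^5(\alpha/\mu)}$$
*queries returns a point with residual greater than $r/5$*

*(a) on some problem satisfying (A) and (B) with $F$ affine, and*

*(b) on some problem satisfying (A) and (B) with $S=\mathbb R^n$ and $\|\nabla F(x)^{-1}\|\le1/\mu$ for all $x$.*

**Proof.** Put $m:=\lfloor L/\alpha\rfloor$, and let $H$ be the largest integer with
$$406\,C_1C_2H^{5/2}2^{H/2}\le\alpha/\mu.$$
If $C_0$ is large, then $H\ge1$. Maximality gives $N\ge(\alpha/\mu)^2/(C\ln^5(\alpha/\mu))$.

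Replace $F$ by $\gamma F(\cdot/\gamma')$ and $S$ by $\gamma'S$. This multiplies $r$ by $\gamma$ and $\mu,\alpha,L$ by $\gamma/\gamma'$, and it preserves (A) and (B). So we may assume that $r=2\omega_H$ and $\mu=1/(C_2\sqrt H)$. Then (7.6) holds. Since $T\ge N(m+1)\ge NL/\alpha$, the theorem follows from Lemmas 7.1–7.3. □

Taking $\alpha=\sqrt{Kr}$ and using the last remark of Section 5, we obtain a statement about equations that involves no monotonicity.

**Corollary 7.1** *Consider square systems $F(x)=0$ with $\|F(x^0)\|\le r$, where $\nabla F$ has Lipschitz constant $K$ and satisfies $\|\nabla F\|\le L$ and $\|\nabla F^{-1}\|\le1/\mu$ everywhere. Suppose that $C_0\mu\le\sqrt{Kr}\le L$. In large dimension, the deterministic query complexity of reaching $\|F(x)\|\le r/5$ is $L\sqrt{Kr}/\mu^2$, up to factors polylogarithmic in $L/\mu$.*

## 8. Final Remarks

The two parameters of the D-gap function have separate roles. The first should match the nonmonotonicity of the problem. The second must be large enough to remove the concavity caused by the remaining part of the Jacobian. With this choice, minimizing the D-gap function attains the bound (1.1), and no deterministic method improves on it over our class by more than logarithmic factors.

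Several gaps remain. Theorem 7.1 concerns a fixed reduction of the residual, so it does not show that the factor $\ln(1/\varepsilon)$ in Theorem 5.1 must multiply (1.1). It does not cover randomized methods. In the affine example, the set is not a box, and we have verified (2.1) and (2.2) only on $\Gamma$. In particular, we do not know whether linear complementarity problems with a P-matrix can be solved with about $L/\mu$ matrix-vector products, whatever their nonmonotonicity.
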